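# Higher Hamming weights and restricted isometry: a sharp converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\pm1$ images of the codewords of a binary linear code form a compressive sensing matrix with a short description. Dai, Milenkovic and Pham observed that the restricted isometry property (RIP) of order $2^r$ constrains the support weights of the $r$-dimensional subcodes. We ask how much of the RIP these weights give back, and determine the answer up to constant factors. Suppose that every subcode of dimension $j\le r$ vanishes on a fraction $(1\pm\epsilon)2^{-j}$ of the coordinates, where $\epsilon$ is below an absolute constant. Then the matrix has the RIP of order $\Omega(r^2/\epsilon)$. This is optimal: under the same hypothesis, two binary vectors of weight $O(r^2/\epsilon)$ can have identical measurements. We also show that a code can meet the random-coding bounds on support weights in every dimension and still fail at the square-root bottleneck. The main tool is a shallow randomized parity decision tree that removes the heavy tails of a real function of small Wiener norm.

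**Keywords:** Compressive sensing, generalized Hamming weights, linear codes, parity decision trees, restricted isometry constants, support weights.

## 1 Introduction

Compressive sensing seeks to recover a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero entries from $m\ll N$ measurements
$$\mathbf y=\mathbf\Phi\mathbf x .$$
Linear programming accomplishes this when $\mathbf\Phi$ has the restricted isometry property (RIP) [2]. One way to obtain a matrix that is cheap to store is to use as columns the normalized $\pm1$ images of the codewords of a binary linear code. One would then like to read the performance of the matrix from classical invariants of the code.

Dai, Milenkovic and Pham [1, Section 3.2] proposed the higher Hamming weights [3] and the support weight distribution for this purpose. The $2^r$ columns that belong to an $r$-dimensional subcode add up on the coordinates where the subcode vanishes, and cancel elsewhere. The RIP of order $2^r$ therefore forces the subcode to vanish on about a fraction $2^{-r}$ of the coordinates. They noted that other bad collections of codewords may exist, and left these uncharacterized.

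For random linear codes, subcodes are nearly the whole story. They force $m=\Omega(K\log K\log(N/K))$ over a wide range of $K$ [4], while $m=O(K\log^2K\log N)$ suffices for the RIP [5]. The gap was recently closed in a range of parameters [6]. It is thus natural to ask for a converse that holds for every code:

*If all subcodes of dimension at most $r$ have nearly ideal support weights, what order of the RIP follows?*

Let $\epsilon_r$ be the largest relative error in the number of coordinates on which such a subcode vanishes. Our main result is the inequality
$$\big|\,\|\mathbf\Phi\mathbf x\|_2-\|\mathbf x\|_2\,\big|\le C\sqrt{\epsilon_r}\left(\|\mathbf x\|_2+\frac{\|\mathbf x\|_1}{r}\right),$$
valid for every real vector and every binary linear code with $\epsilon_r\le1$. For small $\epsilon_r$ it gives the RIP of order $\Omega(r^2/\epsilon_r)$. A matching construction shows that unique recovery can fail at this order, even for binary vectors. Hence, at constant accuracy, the RIP of order $K$ requires good subcodes up to dimension $\log_2K$, but is guaranteed by them only when the dimension reaches $\Theta(\sqrt K)$.

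We next place these results in the literature. The case $r=1$ is the coherence bound, which gives order $1/\epsilon_1$. Combining the near-independence of any $r$ linearly independent codewords with the standard comparison of RIP constants [7, Corollary 3.4] gives order $r/\epsilon_r$. We know of no stronger converse in earlier work. Weight distributions were used to study the RIP of random codes in [8] and the RIP on random supports in [10]. Other distance conditions are treated in [9]. Constructions that pass the square-root bottleneck $K\approx\sqrt m$ are known [11, 12]. We show that random-like support weights alone do not suffice to pass it.

Three ingredients of our proof have precedents. Testing a measure against Riesz products underlies Chang's lemma [13], of which Kelley and Meka [14] gave a local form. Sandwiching approximations are standard in pseudorandomness [15]. The decrease of the Wiener norm under restriction was used for Boolean functions in [16, 17], and leads there to parity decision trees of depth $\tilde O(\sqrt K)$. Those arguments rely on the identity $f^2=1$, which a general signal does not satisfy. The new ingredient is a tail rejection algorithm that works for every real function.

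Section 2 fixes the definitions. Section 3 states the main results and gives the matching construction. Section 4 describes the algorithm and proves the inequality. Section 5 concludes, and the Appendix contains the proof of the square-root limitation.

## 2 Restricted Isometry and Support Weights

The letters $C,c$ denote positive absolute constants whose values may change from line to line.

**Definition 1.** The RIP constant $\delta_K$ of $\mathbf\Phi$ is the least $\delta$ such that $\big|\|\mathbf\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $K$-sparse $\mathbf x$.

Let $g_1,\dots,g_m\in\mathbb F_2^s$ be the columns of a generator matrix of an $[m,s]$ binary code, and let $N=2^s$. The message $u\in\mathbb F_2^s$ has codeword $\mathbf c_u=(\langle u,g_i\rangle)_{i\le m}$. With $\chi_u(g)=(-1)^{\langle u,g\rangle}$, the sensing matrix is
$$\mathbf\Phi_{i,u}=\chi_u(g_i)/\sqrt m .$$
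In [1] the column $u=0$ is deleted. Our results hold with or without it.

**Definition 2.** For a subspace $D\subseteq\mathbb F_2^s$, the *support weight* $w(D)$ is the number of coordinates on which some $\mathbf c_u$, $u\in D$, is nonzero. The *$j$-th higher Hamming weight* is $d_j=\min_{\dim D=j}w(D)$. For $1\le r\le s$, put
$$\epsilon_r=\max_{\dim D\le r}\left|2^{\dim D}\Big(1-\frac{w(D)}m\Big)-1\right|,\qquad M_r=\max_{0\le j\le r}2^j\Big(1-\frac{d_j}m\Big).$$

**Remark 1.** The number $\epsilon_1$ is the coherence of $\mathbf\Phi$. Since $\|\mathbf\Phi\mathbf 1_D\|_2^2=|D|^2(1-w(D)/m)$, one has $\epsilon_r\le\delta_{2^r}$. This is the connection observed in [1].

A *flat* is a nonempty affine subspace over $\mathbb F_2$. We write $\mathbb E_V$ for the uniform average over a flat $V$, and omit the subscript for the ambient flat $G$. After an origin is chosen, a function on $G$ has a Fourier expansion $f=\sum_\xi\hat f(\xi)\chi_\xi$. Its *Wiener norm* $\|f\|_A=\sum_\xi|\hat f(\xi)|$ does not depend on the origin. It does not increase under restriction to a flat.

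**Definition 3.** A function $p:G\to[0,\infty)$ is *$(r,\epsilon)$-uniform* if $|\mathbb E_Vp-1|\le\epsilon$ for every flat $V\subseteq G$ of codimension at most $r$.

To the code and to a vector $\mathbf x$ we associate the functions
$$p(g)=\frac Nm\,\#\{i:g_i=g\},\qquad f=\sum_ux_u\chi_u$$
on $\mathbb F_2^s$. They satisfy
$$\|\mathbf\Phi\mathbf x\|_2^2=\mathbb E[pf^2],\qquad \|\mathbf x\|_2^2=\mathbb Ef^2,\qquad\|\mathbf x\|_1=\|f\|_A.\tag{1}$$

**Lemma 1.** *The function $(p+2)/3$ is $(r,\epsilon_r)$-uniform, and $p/(2M_r)$ is $(r,1)$-uniform.*

**Proof of Lemma 1:** For $H=D^\perp$ we have $\mathbb E_Hp=2^{\dim D}(1-w(D)/m)$. If $V\ne H$ is a coset of $H$, then $H'=H\cup V$ is a subspace and $\mathbb E_Vp=2\mathbb E_{H'}p-\mathbb E_Hp$. Thus every flat of codimension at most $r$ satisfies $|\mathbb E_Vp-1|\le3\epsilon_r$ and $0\le\mathbb E_Vp\le2M_r$. ∎

## 3 Compressive Sensing Using Linear Codes

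### 3.1 From Support Weights to the RIP

**Proposition 1.** *If a binary linear code has $\epsilon_r\le1$, then for all $\mathbf x\in\mathbb R^N$,*
$$\big|\,\|\mathbf\Phi\mathbf x\|_2-\|\mathbf x\|_2\,\big|\le C\sqrt{\epsilon_r}\left(\|\mathbf x\|_2+\frac{\|\mathbf x\|_1}{r}\right).\tag{2}$$
*In particular, for $0<\delta\le1$, the condition $\epsilon_r\max(1,K/r^2)\le c\delta^2$ implies $\delta_K\le\delta$.*

**Remark 2.** When $\delta_{2K}<\sqrt2-1$, $\ell_1$ minimization recovers every $K$-sparse vector [2]. It therefore does so whenever $\epsilon_r\le c$ and $K\le cr^2/\epsilon_r$.

Proposition 1 rests on the following analytic statement, which is proved in Section 4.

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $p$ be $(r,\epsilon)$-uniform on a flat $G$, where $r\ge1$ and $0\le\epsilon\le1$. Let $f:G\to\mathbb R$ satisfy $\|f\|_A\le L$, and put $q=\mathbb Ef^2$ and $\sigma=L/r$. Then*
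$$\big|\mathbb E[(p-1)f^2]\big|\le A\big(\sqrt\epsilon\,q+\sqrt\epsilon\,\sigma\sqrt q+\epsilon\sigma^2\big).\tag{3}$$

**Proof of Proposition 1:** Put $X=\|\mathbf\Phi\mathbf x\|_2$, $Y=\|\mathbf x\|_2>0$ and $\Gamma=\sqrt{\epsilon_r}(Y+\|\mathbf x\|_1/r)$. By (1), Lemma 1 and Theorem 1,
$$|X^2-Y^2|\le3A(Y\Gamma+\Gamma^2).$$
If $\Gamma\le Y$, dividing by $X+Y\ge Y$ gives $|X-Y|\le6A\Gamma$. Otherwise $(X-Y)^2\le|X^2-Y^2|\le6A\Gamma^2$. This proves (2). The last claim follows from $\|\mathbf x\|_1\le\sqrt K\|\mathbf x\|_2$. ∎

The higher Hamming weights bound the support weights on one side only. They still control the upper half of the RIP.

**Corollary 1.** *For every binary linear code, every $\mathbf x\in\mathbb R^N$ and every set $S$ of messages,*
$$\|\mathbf\Phi\mathbf x\|_2^2\le CM_r\left(\|\mathbf x\|_2^2+\frac{\|\mathbf x\|_1^2}{r^2}\right),\qquad
\sum_{u\in S}\Big(1-\frac{2\,\mathrm{wt}(\mathbf c_u)}m\Big)^2\le CM_r\Big(1+\frac{|S|}{r^2}\Big).$$

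**Proof of Corollary 1:** For the first bound, apply Theorem 1 to $p/(2M_r)$. For the second, take $x_u=\hat p(u)=1-2\,\mathrm{wt}(\mathbf c_u)/m$ on $S$ and $x_u=0$ elsewhere. Since $\mathbb Ep=1$, we have $\|\mathbf x\|_2^4=(\mathbb E[pf])^2\le\mathbb E[pf^2]$. Now apply the first bound with $\|\mathbf x\|_1^2\le|S|\,\|\mathbf x\|_2^2$. ∎

**Remark 3.** The second bound is a local Parseval inequality. A density whose averages on flats of codimension $r$ are bounded, that is, a spread density in the sense of [14], has bounded Fourier energy on any $r^2$ frequencies. Applying Parseval's identity to $r$ frequencies at a time gives only $|S|/r$ in place of $|S|/r^2$. The new term is sharp. For $r\ge2$, the density $\prod_{i\le s}(1+\chi_{e_i}/r)$ has $M_r\le(1+1/r)^r\le e$, and its energy on the standard basis is $s/r^2$.

### 3.2 Codes With Indistinguishable Binary Vectors

Say that a code has a *collision of size $k$* if two disjoint sets of $k$ nonzero codewords have the same sum of $\pm1$ images. No decoder can then recover all binary vectors of weight $k$.

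**Proposition 2.** *For every $r\ge1$ and $0<\epsilon\le1$, there is a binary linear code with $\epsilon_r\le\epsilon$ and a collision of size at most $Cr^2/\epsilon$.*

Thus the order $r^2/\epsilon_r$ in Proposition 1 is optimal in both parameters.

To prove Proposition 2, we introduce some notation. Let $B$ be a multiple of $4$. View $\mathbb F_2^{2B}$ as $B$ blocks of two bits, and let $|u|$ be the number of nonzero blocks of $u$. Put
$$f_0(g)=\sum_{|e|=1}\chi_e(g)=3B-4|g|,\qquad Z=\{g:f_0(g)=0\},\qquad p_0=\frac{4^B}{|Z|}\mathbf 1_Z .$$
For uniform $g$, the most likely value of $|g|$ is $3B/4$. Hence $p_0\le B+1$.

**Lemma 2.** *If $1\le w\le B/2$ and $|u|\ge w$, then*
$$|\hat p_0(u)|\le(2w/B)^{\lceil w/2\rceil}+\sqrt{B+1}\;3^{-B/4}.$$

**Proof of Lemma 2:** The set $Z$ is invariant under permutations of the blocks and under invertible linear maps within each block. Hence $\hat p_0(u)=\beta_{|u|}$ for some numbers $\beta_w$. Taking Fourier coefficients in $p_0f_0=0$ gives $\beta_1=0$ and the Krawtchouk recurrence
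$$w\beta_{w-1}+2w\beta_w+3(B-w)\beta_{w+1}=0 .$$
Let $\gamma_w=\max(|\beta_w|,|\beta_{w+1}|)$. For $1\le w\le B/2$, the recurrence gives $|\beta_{w+1}|\le(2w/B)\gamma_{w-1}$. In this range $\gamma_w$ is therefore nonincreasing, and $\gamma_w\le(2w/B)\gamma_{w-2}$ when $w\ge2$. Since $\gamma_0=1$ and $\gamma_1\le2/B$, induction yields $\gamma_w\le(2w/B)^{\lceil w/2\rceil}$. This settles the case $|u|\le B/2$.

For $|u|>B/2$, Parseval's identity gives $3^{|u|}\beta_{|u|}^2\le\mathbb Ep_0^2\le B+1$. ∎

**Proof of Proposition 2:** Take $B\ge400r^2$, and let $g_1,\dots,g_m$ list the points of $Z$. For a subspace $D$ of dimension $1\le j\le r$,
$$2^j\Big(1-\frac{w(D)}m\Big)-1=\sum_{u\in D\setminus\{0\}}\hat p_0(u).$$
There is a set of at most $j$ blocks onto which $D$ projects injectively. At most $\binom jw3^w$ elements of $D$ have exactly $w$ nonzero blocks in this set, and each of them has $|u|\ge w$. By Lemma 2, the sum is in absolute value at most
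$$\sum_{w=1}^j\binom jw3^w\Big(\frac{2w}B\Big)^{\lceil w/2\rceil}+2^j\sqrt{B+1}\,3^{-B/4}
\le\frac{6j}B+\sum_{w\ge2}\Big(\frac{3ej}{\sqrt B}\Big)^w+\frac CB\le\frac{Cr^2}B .$$
Here we used $\binom jw\le(ej/w)^w$ and $j\le\sqrt B/20$. A suitable $B=O(r^2/\epsilon)$ makes $\epsilon_r\le\epsilon/2$. In particular, no nonzero message has the zero codeword, so the code has dimension $2B$.

Let $S=\{e:|e|=1\}$, and fix $u_0$ with $|u_0|=3$. The sets $S$ and $S+u_0$ are disjoint, avoid $0$, and have $3B$ elements each. Their indicator vectors correspond to $f_0$ and $\chi_{u_0}f_0$, which both vanish on $Z$. Both vectors therefore have the measurement $\mathbf 0$. ∎

One might hope to do better by using subcodes of all dimensions, each with the accuracy attained by a random code. For a uniformly random generator matrix, Bernstein's inequality and a union bound give, with high probability,
$$\epsilon_j\le C\big(\sqrt{\kappa_j}+\kappa_j\big)\quad\text{for all }1\le j\le s,\qquad\text{where }\kappa_j=\frac{j2^js}m.\tag{4}$$

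**Proposition 3.** *Let $N=2^s$, let $K$ be an integer with $C\le K\le N^{1/150}$, and let $m=K^2s$. There is an $[m,s]$ binary code that satisfies (4) and has a collision of size at most $K$.*

**Proof of Proposition 3:** See the Appendix.

**Remark 4.** A random code of the same length and dimension has the RIP of order $\Omega(K^2/\log^2K)$ [5]. The bounds (4), taken up to their constant, do not separate it from a code that fails at sparsity $K=\sqrt{m/\log_2N}$.

## 4 Tail Rejection and the Proof of Theorem 1

Let $\mathcal P_d$ be the cone of nonnegative combinations of indicators of flats of codimension at most $d$ in $G$. We use three facts.

- If $h\in\mathcal P_d$ and $h'\in\mathcal P_{d'}$, then $hh'\in\mathcal P_{d+d'}$.
- If $\|f\|_A\le1$, then $1+f=(1-\|f\|_A)+\sum_\xi\big(|\hat f(\xi)|+\hat f(\xi)\chi_\xi\big)$ lies in $\mathcal P_1$.
- If $p$ is $(r,\epsilon)$-uniform and $h\in\mathcal P_r$, then
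$$|\mathbb E[(p-1)h]|\le\epsilon\,\mathbb Eh.\tag{5}$$

These facts let us test $p$ against $(1+tf/n)^n$ with $n$ of order $\|f\|_A$. We would like to extract the coefficient of $t^2$. The obstacle is that rare large values of $f$ may dominate the average of this test function. We remove them with a cutoff that itself lies in $\mathcal P_{O(n)}$, and treat the removed part by induction.

### 4.1 Restriction to Halves

For a flat $V\subseteq G$, write $f|_V=a+\sum_{\xi\ne0}\hat f_V(\xi)\chi_\xi$, where $\xi$ ranges over the frequencies of $V$. Put
$$c_\xi=|\hat f_V(\xi)|,\qquad a(V)=\mathbb E_Vf,\qquad\ell(V)=\sum_{\xi\ne0}c_\xi,\qquad q(V)=\mathbb E_Vf^2 .$$
Each $\xi\neq0$ cuts $V$ into two halves $V_\xi^\pm$, labelled so that $\hat f_V(\xi)\chi_\xi=\pm c_\xi$ on $V_\xi^\pm$. Define
$$\Delta_\xi(V)=\sum_{\{\eta,\eta+\xi\}}\min(c_\eta,c_{\eta+\xi}),$$
where the sum runs over unordered pairs of nonzero frequencies with sum $\xi$.

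The next lemma says that either some cut substantially reduces $\ell$, or moving to a positive half increases $q$ only slowly.

**Lemma 3.**

*(a) Both halves satisfy $\ell(V_\xi^\pm)\le\ell(V)$, and $\frac12\big(\ell(V_\xi^+)+\ell(V_\xi^-)\big)\le\ell(V)-\Delta_\xi(V)$.*

*(b) If $a(V)\le1$ and $\Delta_\xi(V)\le1$ for all $\xi\ne0$, then*
$$\sum_{\xi\ne0}c_\xi\big(q(V_\xi^+)-q(V)\big)\le8q(V).$$

**Proof of Lemma 3:** (a) Restriction absorbs $\xi$ into the constant term and merges each pair $\{\eta,\eta+\xi\}$. The merged coefficient has absolute value $c_\eta+c_{\eta+\xi}$ on one half and $|c_\eta-c_{\eta+\xi}|$ on the other. The mean of these two numbers is $\max(c_\eta,c_{\eta+\xi})$.

(b) Let $v=\sum_{\xi\ne0}c_\xi^2\le q(V)$. The left side equals
$$\sum_{\xi\neq0}\hat f_V(\xi)\,\mathbb E_V[f^2\chi_\xi]=\mathbb E_V[f^2(f-a)]=\mathbb E_V(f-a)^3+2av .$$
The third moment is at most $6\sum c_\xi c_\eta c_\zeta$, summed over unordered triples of nonzero frequencies with $\xi+\eta+\zeta=0$. Label each triple so that $c_\xi$ is largest. Then $c_\xi c_\eta c_\zeta\le c_\xi^2\min(c_\eta,c_\zeta)$, and hence
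$$\mathbb E_V(f-a)^3\le6\sum_{\xi\ne0}c_\xi^2\Delta_\xi(V)\le6v .$$
Since $2av\le2v$, the claim follows. ∎

### 4.2 The Tail Rejection Algorithm

Fix $b=2^{14}$.

**Lemma 4.** *There is an absolute constant $q_0\in(0,1)$ with the following property. Let $n\ge2$ be an integer, and let $\|f\|_A\le n/4$ and $q=\mathbb Ef^2\le q_0$. Then there is $\psi:G\to[0,1]$ such that $\psi$ and $1-\psi$ lie in $\mathcal P_{2bn}$, and*
$$\mathbb E[1-\psi]\le\tfrac1{64},\qquad\mathbb E\big[\psi f^2e^{|f|}\big]\le Cq .$$

The cutoff is built from the acceptance probability of the following procedure.

> **Algorithm 1: Tail Rejection**
>
> **Input:** $f$, $n$, and a point $g\in G$.
>
> **Initialization:** $V=G$ and $k=0$.
>
> **Iteration:** Repeatedly execute the first rule that applies.
>
> 1. If $a(V)>1$, or if $bn$ splits and trials have been made in total, stop and reject.
> 2. If $k=n$, stop and accept.
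> 3. *Split.* If $\Delta_\xi(V)>1$ for some $\xi$, take the first such $\xi$ in a fixed order. Replace $V$ by the half $V_\xi^\pm$ that contains $g$.
> 4. *Trial.* Draw $\xi\ne0$ with probability $2c_\xi/n$, and draw nothing with the remaining probability. If some $\xi$ is drawn and $g\in V_\xi^+$, replace $V$ by $V_\xi^+$. Otherwise the trial *fails*: keep $V$ and increase $k$ by one.
>
> **Output:** Accept or reject.

Trials are well defined because $\ell(V)\le n/4$ throughout. A failed trial discards what it learned about $g$. This makes the probability of failure a function of $V$ and $f(g)$ alone.

**Proof of Lemma 4:** Let $\psi_+(g)$ be the probability of acceptance. Once its random choices are fixed, the algorithm evaluates at most $bn$ adaptively chosen affine functions of $g$. It thus partitions $G$ into flats of codimension at most $bn$, each accepted or rejected as a whole. Averaging shows that $\psi_+,1-\psi_+\in\mathcal P_{bn}$.

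*A reference chain.* Consider the Markov chain with the same rules but no input point. At a split, it chooses a half uniformly. At a trial, it moves to $V_\xi^+$ with probability $c_\xi/n$, and fails with probability $1-\ell(V)/n\ge3/4$. Let $P$ be the law of its sequence $\omega$ of states $(V,k)$, and let $V_\omega$ be the final flat.

A split preserves the expectation of $q(V)$. By Lemma 3(b), a trial multiplies it by at most $1+8/n$. There are at most $bn$ steps, so
$$\mathbb E_P\,q(V_\omega)\le e^{8b}q.\tag{6}$$
By Lemma 3(a), the sum of $\ell(V)$ and the number of splits is a supermartingale. The expected number of splits is therefore at most $n/4$. There are at most $n$ failures, so the expected number of trials is at most $4n/3$. The expected number of steps is thus at most $2n$. Since $a(V)>1$ implies $q(V)>1$, Markov's inequality gives
$$P(\text{reject})\le e^{8b}q+2/b.\tag{7}$$

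*Comparison with the algorithm.* Let $Q_g$ be the law of the state sequence of Algorithm 1 on input $g$. For $g\in V$, a trial fails with probability
$$1-\frac1n\sum_{\xi\ne0}\big(c_\xi+\hat f_V(\xi)\chi_\xi(g)\big)=1-\frac{\ell(V)+f(g)-a(V)}n .$$
Every move to a half that contains $g$ is twice as likely under $Q_g$ as under $P$. Consequently,
$$Q_g(\omega)=P(\omega)\,\frac{|G|}{|V_\omega|}\mathbf 1_{V_\omega}(g)\prod_{\text{failed trials}}\left(1-\frac{f(g)-a(V)}{n-\ell(V)}\right).\tag{8}$$
In each factor, $V$ is the flat at that trial, so $a(V)\le1$. For $g\in V_\omega$ the factors are ratios of probabilities and hence nonnegative.

If $f(g)\ge-1$, the product in (8) is at most $(1+\frac8{3n})^n\le e^3$. The set where $f<-1$ has density at most $q$. Summing (8) over rejecting sequences, averaging over $g$ and using (7), we get
$$\mathbb E[1-\psi_+]\le q+e^3\big(e^{8b}q+2/b\big)\le\tfrac1{128},$$
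provided that $q_0$ is small enough.

If $f(g)\ge1$, each factor in (8) is at most $e^{-(f(g)-1)/n}$. An accepting sequence has exactly $n$ failures, so for such $g$,
$$\psi_+(g)\,e^{f(g)-1}\le\sum_\omega P(\omega)\frac{|G|}{|V_\omega|}\mathbf 1_{V_\omega}(g).$$
Multiplying by $f(g)^2$, averaging and using (6), we obtain
$$\mathbb E\big[\psi_+f^2e^f\mathbf 1_{\{f\ge1\}}\big]\le e^{1+8b}q .$$

*Both tails.* Define $\psi_-$ in the same way from $-f$, and let $\psi=\psi_+\psi_-$. The identity $1-\psi=(1-\psi_+)+\psi_+(1-\psi_-)$ gives $1-\psi\in\mathcal P_{2bn}$ and $\mathbb E[1-\psi]\le1/64$. Also $\psi\in\mathcal P_{2bn}$. The region $|f|<1$ contributes at most $eq$ to $\mathbb E[\psi f^2e^{|f|}]$, and each tail contributes at most $e^{1+8b}q$. ∎

### 4.3 The Accepted Part

**Lemma 5.** *In the setting of Lemma 4, let $p$ be $(r,\epsilon)$-uniform with $r\ge(2b+1)n$. Then*
$$\big|\mathbb E[(p-1)\psi f^2]\big|\le C\big(\sqrt{\epsilon q}+\epsilon\big).$$

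**Proof of Lemma 5:** Let $R_t(z)=(1+tz/n)^n$. For $|t|\le1$ we have $\psi R_t(f)\in\mathcal P_r$ and
$$\mathbb E[\psi R_t(f)]\le\mathbb E[\psi e^{|f|}]\le e+\mathbb E[\psi f^2e^{|f|}]\le C .$$
By (5),
$$|\mathbb E[(p-1)\psi R_t(f)]|\le C\epsilon\qquad(|t|\le1).\tag{9}$$

Write
$$E_t(z)=\tfrac12\big(R_t(z)+R_{-t}(z)\big)-1=\sum_{k\ge1}\alpha_k(tz)^{2k},\qquad\alpha_k=\binom n{2k}n^{-2k}.$$
Here $\alpha_1\ge1/4$ and $0\le\alpha_k\le1/(2k)!$. For $0<t\le1/2$, set
$$F_+=\frac{E_t}{\alpha_1t^2},\qquad F_-=\frac{16E_t-E_{2t}}{12\alpha_1t^2}.$$
Both are even polynomials with lowest term $z^2$. The remaining coefficients are nonnegative in $F_+$ and nonpositive in $F_-$. Hence $F_-(z)\le z^2\le F_+(z)$. Moreover,
$$F_+(z)-F_-(z)=\sum_{k\ge2}\frac{(4^k-4)\alpha_k(tz)^{2k}}{12\alpha_1t^2}\le\frac{16t^2}3\sum_{k\ge2}\frac{z^{2k}}{(2k)!}\le t^2z^2e^{|z|}.$$

Each $F_\pm$ is a combination of $R_0,R_{\pm t},R_{\pm2t}$ with coefficients $O(t^{-2})$. Using $p\ge0$, then (9), then Lemma 4, we find
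$$\mathbb E[p\psi f^2]\le\mathbb E[p\psi F_+(f)]\le\mathbb E[\psi F_+(f)]+\frac{C\epsilon}{t^2}\le\mathbb E[\psi f^2]+Ct^2q+\frac{C\epsilon}{t^2}.$$
The same steps with $F_-$ give the matching lower bound. If $\epsilon,q>0$, take $t^2=\min(1/4,\sqrt{\epsilon/q})$. If $\epsilon=0$, let $t\to0$. The case $q=0$ is trivial. ∎

### 4.4 The Rejected Part

The rejected part has small measure, but it may carry most of the energy of $f$. In that case the square root of the local energy is small on average, and this saving pays for halving $r$.

**Proof of Theorem 1:** Let $\phi=\sqrt\epsilon\,q+\sqrt\epsilon\,\sigma\sqrt q+\epsilon\sigma^2$, and assume $f\ne0$. We use strong induction on $r$, simultaneously for all flats $G$.

Suppose first that $r<8b$. Every Fourier coefficient of $p-1$ has absolute value at most $\epsilon$. Hence
$$|\mathbb E[(p-1)f^2]|\le\epsilon\|f^2\|_A\le\epsilon L^2\le64b^2\epsilon\sigma^2,$$
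which suffices if $A\ge64b^2$.

Now let $r\ge8b$. Put $n=\lfloor r/(4b)\rfloor\ge2$ and $\lambda=\max(4L/n,\sqrt{q/q_0})$, so that $\lambda\le C(\sigma+\sqrt q)$. Apply Lemmas 4 and 5 to $f/\lambda$. We obtain $\psi$ with $\psi,1-\psi\in\mathcal P_{\lfloor r/2\rfloor}$, with $\mathbb E[1-\psi]\le1/64$, and with
$$|\mathbb E[(p-1)\psi f^2]|\le C\big(\lambda\sqrt{\epsilon q}+\epsilon\lambda^2\big)\le C_1\phi.\tag{10}$$
The absolute constant $C_1$ does not depend on $A$.

On a flat of codimension at most $\lfloor r/2\rfloor$, the function $p$ is $(\lceil r/2\rceil,\epsilon)$-uniform and $f$ has Wiener norm at most $L$. The induction hypothesis applies there with $2\sigma$ in place of $\sigma$. Let $h\in\mathcal P_{\lfloor r/2\rfloor}$. Summing over the flats in a representation of $h$ and using the Cauchy–Schwarz inequality gives
$$|\mathbb E[(p-1)hf^2]|\le A\Big(\sqrt\epsilon\,\mathbb E[hf^2]+2\sqrt\epsilon\,\sigma\sqrt{\mathbb Eh\cdot\mathbb E[hf^2]}+4\epsilon\sigma^2\,\mathbb Eh\Big).\tag{11}$$
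Put $q'=\mathbb E[\psi f^2]$.

*Case 1: $q'\ge q/64$ or $\sqrt q\le8\sigma$.* By (11) with $h=1-\psi$,
$$|\mathbb E[(p-1)(1-\psi)f^2]|\le A\Big(\sqrt\epsilon\,(q-q')+\tfrac14\sqrt\epsilon\,\sigma\sqrt q+\tfrac1{16}\epsilon\sigma^2\Big).$$
The bracket falls short of $\phi$ by $\sqrt\epsilon\,q'+\frac34\sqrt\epsilon\,\sigma\sqrt q+\frac{15}{16}\epsilon\sigma^2$. Under either assumption of this case, that amount is at least $\phi/64$. Adding (10) proves (3), provided that $A\ge64C_1$.

*Case 2: $q'<q/64$ and $\sqrt q>8\sigma$.* For both $h=\psi$ and $h=1-\psi$ we have $\mathbb Eh\cdot\mathbb E[hf^2]\le q/64$. Adding the two instances of (11) gives
$$|\mathbb E[(p-1)f^2]|\le A\Big(\sqrt\epsilon\,q+\tfrac12\sqrt\epsilon\,\sigma\sqrt q+4\epsilon\sigma^2\Big).$$
Here $4\epsilon\sigma^2\le\frac12\sqrt\epsilon\,\sigma\sqrt q$, so the right side is at most $A\phi$.

The theorem follows with $A=64\max(b^2,C_1)$. ∎

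## 5 Conclusions

Support weights of subcodes of dimension at most $r$, accurate to a small relative error $\epsilon$, guarantee the RIP up to order $\Theta(r^2/\epsilon)$. Beyond that order they do not even guarantee unique recovery of binary vectors.

The result is structural and does not yield shorter sensing matrices. The condition $\epsilon_r<1/3$ already forces $m\ge2^r$, and our constants are large. Proposition 1 applies to all binary linear codes, including the low-density parity-check codes of [1]. We do not claim that the codes of Propositions 2 and 3 have sparse parity checks. We also leave open the best dependence on $\epsilon_r$ in the $\ell_2$ term of (2).

## Appendix: Proof of Proposition 3

We compress the construction of Proposition 2 into $s$ dimensions by a random linear map, and then sample $m$ coordinates.

*Compression.* Let $B=4\lfloor K/12\rfloor$, so that $K/6\le B\le K/3$. Write $p_0=1+p_{\rm lo}+p_{\rm hi}$, where $p_{\rm lo}$ contains the frequencies with $1\le|u|\le6$ and $p_{\rm hi}$ those with $|u|\ge7$. By Lemma 2, the coefficients of $p_{\rm lo}$ are $O(1/B)$ and those of $p_{\rm hi}$ are $O(1/B^4)$. Together with $p_0\le B+1$ and Parseval's identity, this gives
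$$\sum_u\hat p_{\rm hi}(u)^4\le CB^{-7},\qquad\|p_{\rm hi}\|_\infty\le CB^5 .$$

Let $T:\mathbb F_2^s\to\mathbb F_2^{2B}$ be a uniformly random linear map, and let $F=p_{\rm hi}\circ T$. One has
$$\sum_v\hat F(v)^4=\mathbb E_{z_1,z_2,z_3}\,F(z_1)F(z_2)F(z_3)F(z_1+z_2+z_3).$$
All but a fraction at most $7/N$ of the triples are linearly independent. For each such triple, the images under $T$ are independent and uniform. Therefore
$$\mathbb E_T\sum_v\hat F(v)^4\le CB^{-7}+CB^{20}/N\le CB^{-7}.$$
Also, the probability that $T^{\mathsf T}u=0$ for some $u$ with $1\le|u|\le144$ is at most $(3B+1)^{144}/N<1/3$. By Markov's inequality we may fix $T$ such that
$$\sum_v\hat F(v)^4\le CB^{-7},\qquad T^{\mathsf T}\text{ is injective on }\{u:|u|\le72\}.\tag{12}$$

*Averages on subspaces.* Let $h=p_0\circ T$. For a subspace $D\subseteq\mathbb F_2^s$ of dimension $j\ge0$, put $X=\{u:1\le|u|\le6,\ T^{\mathsf T}u\in D\}$. Then
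$$\mathbb E_{D^\perp}h-1=\sum_{u\in X}\hat p_0(u)+\sum_{v\in D}\hat F(v).$$
Let $\rho$ be the dimension of the span of $X$, and choose a basis of it inside $X$. By (12), the sums of twelve distinct basis elements have distinct images in $D$. Thus $\binom\rho{12}\le2^j$ and $\rho\le12\cdot2^{j/12}$. The span of $X$ projects injectively onto some set of at most $\rho$ blocks, so
$$|X|\le(3\rho+1)^6\le C2^{j/2}.$$

Put $y=2^{j/2}/B$. The sum over $X$ is then $O(y)$. By Hölder's inequality and (12), the sum over $D$ is $O(2^{3j/4}B^{-7/4})=O(y^{3/2})$. Hence $|\mathbb E_{D^\perp}h-1|\le C(y+y^2)$. The case $j=0$ gives $\mathbb Eh=1+O(1/B)$. Since $\kappa_j=j2^j/K^2$, the numbers $P_D=\mathbb E_{D^\perp}h/\mathbb Eh$ satisfy
$$|P_D-1|\le C\big(\sqrt{\kappa_j}+\kappa_j\big)\qquad(j\ge1).\tag{13}$$

*Sampling.* Draw $g_1,\dots,g_m$ independently from the density $h/\mathbb Eh$. The number $Y_D=m-w(D)$ of samples in $D^\perp$ is binomial with mean $m2^{-j}P_D$. Bernstein's inequality gives
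$$\Pr\Big[|Y_D-\mathbb EY_D|>\sqrt{2t\,\mathbb EY_D}+t\Big]\le2e^{-t}.$$
Take $t=2js$. There are at most $2^{js}$ subspaces of dimension $j$. With probability at least $1-2\sum_{j\ge1}(2/e^2)^{js}>0$, every nonzero subspace therefore satisfies
$$\Big|\frac{2^jY_D}m-P_D\Big|\le2\sqrt{P_D\kappa_j}+2\kappa_j\le2\sqrt{\kappa_j}+|P_D-1|+3\kappa_j .$$
As $\kappa_j$ increases with $j$, this and (13) prove (4). The same calculation with $h=1$ proves (4) for a uniformly random generator matrix. In particular $\epsilon_1\le C/K<1$, so the code has dimension $s$.

*The collision.* Every sample satisfies $f_0(Tg_i)=0$. Take $S$ and $u_0$ as in the proof of Proposition 2. By (12), the sets $T^{\mathsf T}S$ and $T^{\mathsf T}(S+u_0)$ are disjoint, avoid $0$, and have $3B\le K$ elements each. Both indicator vectors have the measurement $\mathbf 0$. ∎
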